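\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\St}{\mathrm{St}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm i}
\newcommand{\cL}{\mathcal L}
\newcommand{\X}{\mathbf x}
\newcommand{\Y}{\mathbf y}
\newcommand{\E}{\mathbf e}
\newcommand{\G}{\mathbf g}

\title{\LARGE\bf The Safe Step Size of Retraction-Free Gradient Tracking: A Sharp Threshold and Divergence on Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how the step size of decentralized retraction-free gradient tracking (DRFGT) must depend on the network. Its existing guarantees require a step size that decays as a power of the number of agents $n$, while the theory for globally smooth problems suggests that only the spectral gap $\gamma$ should matter. Neither is the true answer. We prove that DRFGT stays near the Stiefel manifold and converges for step sizes up to order $\gamma(\log\log n/\log n)^{3/2}$. On random regular graphs this order is exact: a constant factor above it, DRFGT diverges to infinity on nearly identical quadratic objectives, even when started next to their minimizer. With any fixed small step size and independent random data, it diverges with probability tending to one. The instability also affects ordinary gradient tracking on strongly convex polynomials. For every undirected network with self-weights bounded below, we identify the largest safe step size up to a factor $O((\log\log n)^4)$ in terms of total variation mixing. One scalar safeguard removes the dependence on $n$.
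\end{abstract}

\section{Introduction}
We consider $n$ agents that communicate over a graph in order to solve
\begin{equation}\label{eq:problem}
\min_{x\in\St(d,r)} f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $\St(d,r)\triangleq\{x\in\R^{d\times r}:x^\top x=I_r\}$ is the Stiefel manifold and only agent $i$ knows $f_i$. Principal component analysis of distributed data is the standard example.

Sun, Chen, Garcia and Shahrampour \cite{sun} proposed DRFGT for this problem. It applies gradient tracking to the landing field of \cite{ablin22}, so an iteration needs only matrix products and one gossip step. They proved an $O(1/K)$ rate, and a local linear rate under a Polyak--\L ojasiewicz (P\L) condition. Because the landing field has cubic growth, both results require \emph{every} agent to remain in a safety region around the manifold. This is ensured by a step size $O(\gamma^2/\sqrt n)$, where $\gamma$ is the spectral gap. A footnote in \cite{sun} points out the dependence on $n$, and other retraction-free analyses share it (Table~\ref{tab}).

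For globally Lipschitz gradients, the step size of gradient tracking can be chosen from the spectral gap alone \cite{qu,kolo,ay}. One might therefore expect that $n$ enters only through a loose passage from the mean-square error to the error of the worst agent. If so, single-step DRFGT would run on arbitrarily large expanders at a fixed step size. We show that the power of $n$ is indeed an artifact, but that the dependence on $n$ is real, and we find its exact order.

\begin{table}[t]
\caption{Limits placed on the step size by analyses of retraction-free methods, for a fixed spectral gap.}\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
Method & Step size & Shown necessary\\
\midrule
DESTINY \cite{destiny} & $O(n^{-1})$ & no\\
DRFGT \cite{sun} & $O(n^{-1/2})$ & no\\
PLADOS \cite{plados} & $O(n^{-1/2})$ & no\\
RF-EXTRA \cite{rfextra} & $O(n^{-1/4})$ & no\\
\midrule
DRFGT (here) & $\Theta\big((\frac{\log\log n}{\log n})^{3/2}\big)$ & yes\\
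Gated DRFGT (here) & constant & --\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We prove that unmodified DRFGT is safe, has an $O(1/K)$ rate, and converges linearly under a local P\L{} condition for step sizes up to order $\gamma(\log\log n/\log n)^{3/2}$ (Theorem~\ref{thm:safe}).
\item We prove divergence at the same order on random regular graphs (Theorem~\ref{thm:div} and Corollary~\ref{cor:random}). At a fixed small step size, no constant number of gossip steps per iteration prevents it, and independent random data suffice to cause it. Non-convexity is not needed (Proposition~\ref{prop:convex}).
\item On every network in our model, the largest safe step size is the reciprocal of $\sum_k(k+1)\|W^k-W^{k+1}\|_\infty$, up to a factor $O((\log\log n)^4)$. Here $W$ is the gossip matrix (Theorem~\ref{thm:every}).
\item If agents far from the manifold switch off their local field, a step size of order $\gamma$ works for all $n$ (Theorem~\ref{thm:gated}).
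\end{itemize}

\section{Related Literature}
\subsection{Decentralized Optimization on Manifolds}
The retraction-based method DRGTA \cite{chen21} keeps all agents together by using order $\log n$ gossip steps per iteration. Single-step methods with projections are studied in \cite{hudeng}. The retraction-free methods in Table~\ref{tab} build on the landing algorithm \cite{ablin22,ablin24} or on smooth exact penalties \cite{xiao}. Their step size conditions are sufficient conditions. We know of no earlier proof that any dependence on $n$ is necessary for one of them.

\subsection{Stability of Gradient Tracking}
For globally smooth objectives, step sizes linear in the gap were obtained in \cite{kolo,ay,acs}, in the first case up to logarithms. We use the centering of the tracker from \cite{ay} and a convolution formula analogous to that of \cite{acs}. Hong et al.\ \cite{hong} showed that decentralized methods can diverge on non-convex problems without Lipschitz gradients. The divergence found here is caused by the size of the network: for fixed $n$ and $\gamma$, all small step sizes work. Colla and Hendrickx \cite{colla} computed worst-agent bounds for EXTRA that grow with $n$.

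Our mechanism is related to string instability \cite{seiler} and to scale fragility of consensus \cite{tegling}. The indefinite energy in its proof follows the idea of dissipation-induced instability \cite{km}. The link between total variation cutoff and resolvent norms goes back to \cite{jt}.

\section{Preliminaries}
\subsection{Notations}
We write $\|\cdot\|$ for the Frobenius norm and $|\cdot|$ for the length of a vector. A stack $\mathbf z=(z_1,\dots,z_n)$ has mean $\bar z$ and norms
\[
\|\mathbf z\|_q\triangleq\Big(\frac1n\sum_i\|z_i\|^q\Big)^{1/q},\qquad \|\mathbf z\|_\infty\triangleq\max_i\|z_i\|.
\]
An $n\times n$ matrix acts on stacks by mixing their entries, and $\|\cdot\|_q$ also denotes the induced norm. Thus $\|\cdot\|_\infty$ is the largest absolute row sum. We set $\Pi\triangleq I-\mathbf 1\mathbf 1^\top/n$ and assume $n\ge16$.

\subsection{The Landing Field}
Fix $\lambda>0$ and $\epsilon\in(0,3/4)$. With $p(x)\triangleq\frac14\|x^\top x-I_r\|^2$, the local landing fields are
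\begin{align*}
\Lambda_i(x)&\triangleq\grad f_i(x)+\lambda\nabla p(x),\\
\grad f_i(x)&\triangleq\tfrac12\big(\nabla f_i(x)x^\top-x\nabla f_i(x)^\top\big)x.
\end{align*}
The two terms of $\Lambda_i$ are orthogonal. We denote the mean of the $\Lambda_i$ by $\Lambda$, and the safety region by $\St^\epsilon\triangleq\{x:\|x^\top x-I_r\|\le\epsilon\}$.

\subsection{Technical Assumptions}
The following assumptions are in force throughout, except that Proposition~\ref{prop:convex} uses other objectives.

\begin{assumption}[Network]\label{as:net}
The matrix $W$ is symmetric and stochastic, its graph is connected, and $W_{ii}\ge\omega$ for a fixed $\omega\in(0,1/2]$. We set $\gamma\triangleq1-\|W\Pi\|_2>0$.
\end{assumption}
This covers lazy weights, and Metropolis weights on graphs of bounded degree.

\begin{assumption}[Smoothness]\label{as:f}
Each $\nabla f_i$ is $1$-Lipschitz on $\R^{d\times r}$ and has norm at most $1$ on $\St(d,r)$.
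\end{assumption}
A general bound $L$ reduces to this case by dividing $f_i$ and $\lambda$ by $L$ and multiplying the step size by $L$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\lambda,\epsilon,\omega$.

\subsection{A Smooth Merit Function}
We use the exact penalty of \cite{xiao},
\[
\cL(x)\triangleq f\big(x-\tfrac12\nabla p(x)\big)+C_{\cL}\,p(x),
\]
where $C_{\cL}$ is a sufficiently large constant.

\begin{proposition}\label{prop:merit}
The maps $\Lambda_i,\nabla p,\nabla\cL$ are bounded by $C$ and locally $C$-Lipschitz within distance $2$ of $\St(d,r)$. If $x\in\St^\epsilon$ has projection $x'$ onto $\St(d,r)$, then
\begin{gather*}
\langle\nabla\cL(x),\Lambda(x)\rangle\ge c\|\Lambda(x)\|^2,\\
\|\nabla\cL(x)\|+\|\grad f(x')\|+\|x^\top x-I_r\|\le C\|\Lambda(x)\|,\\
|\cL(x)-f(x')|\le C\|\Lambda(x)\|^2.
\end{gather*}
\end{proposition}
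In particular, $\|\Lambda\|$ controls both stationarity and feasibility.

\section{Main Results}
We first bound the disagreement between agents and deduce convergence. We then prove the matching divergence result and treat general networks. All proofs are in the Appendix.

\subsection{DRFGT and Its Safe Step Size}
All agents start at $x_0\in\St(d,r)$. With $\G_k\triangleq(\Lambda_i(x_{i,k}))_i$ and $\Y_0=\G_0$, DRFGT iterates
\begin{equation}\label{eq:alg}
\X_{k+1}=W\X_k-\alpha\Y_k,\quad \Y_{k+1}=W\Y_k+\G_{k+1}-\G_k.
\end{equation}
The initialization in \cite{sun} gives the same sequence after one idle step. We write $\E_k\triangleq\Pi\X_k$ for the consensus error.

\begin{definition}[Safe Step Size]
A step size is \emph{safe for $W$} if, for all dimensions, objectives and starting points as above,
\[
\bar x_k\in\St^{\epsilon/2}\quad\text{and}\quad\|\E_k\|_\infty\le\epsilon/10\qquad\text{for all }k.
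\]
Let $\alpha^*(W)$ be the supremum of those $a$ for which every $\alpha\in(0,a]$ is safe.
\end{definition}
These are the invariants of \cite{sun}, with the consensus error measured by the maximum over agents in place of the sum. They imply $x_{i,k}\in\St^\epsilon$ for every $i$.

\emph{Gated DRFGT} is \eqref{eq:alg} with $\Lambda_i$ replaced by
\[
\tilde\Lambda_i(x)\triangleq\min\{1,\,4(1-\|x^\top x-I_r\|)_+\}\,\Lambda_i(x).
\]
The gate needs no additional matrix product and equals one on $\St^\epsilon$. It vanishes beyond distance $1$ from the manifold. By Proposition~\ref{prop:merit}, $\tilde\Lambda_i$ is therefore globally bounded by $C$ and globally $C$-Lipschitz. We analyze the gated method and then find when the gate is never used.

\subsection{Linear System Analysis}\label{sec:lin}
Solving \eqref{eq:alg} for an arbitrary input sequence gives
\begin{equation}\label{eq:conv}
\begin{aligned}
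\E_k&=-\alpha\sum_{s<k}H_{k-1-s}\G_s,\\
H_m&\triangleq\big(W^m-m(I-W)W^{m-1}\big)\Pi,
\end{aligned}
\end{equation}
with $H_0=\Pi$. We estimate this kernel in the norms between the mean square and the maximum.

\begin{lemma}\label{lem:mix}
For $2\le q<\infty$ and $m\ge0$,
\[
\|W^m\Pi\|_q\le2e^{-2\gamma m/q},\quad \|(I-W)W^{m}\|_q\le\frac{\sqrt q}{\omega(m+1)}.
\]
Consequently, $\sum_m\|H_m\|_q\le Cq^{3/2}/\gamma$.
\end{lemma}
The second estimate is a discrete form of the analyticity theorem for symmetric Markov semigroups \cite{lp}. We prove it by a reduction to two points, as in \cite{kriegler}.

\begin{proposition}[Consensus Error]\label{prop:cons}
If $q\ge2$ and $\alpha\le c\gamma q^{-3/2}$, gated DRFGT satisfies $\|\E_k\|_q\le C\alpha q/\gamma$ and $\bar x_k\in\St^{\epsilon/2}$ for all $k$.
\end{proposition}

\subsection{Global and Local Linear Convergence}\label{sec:conv}
\begin{theorem}[Gated DRFGT]\label{thm:gated}
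If $\alpha\le c\gamma$, gated DRFGT satisfies
\[
\frac1K\sum_{k<K}\big(\|\Lambda(\bar x_k)\|^2+\|\E_k\|_2^2\big)\le\frac{C(1+f(x_0)-f_{\min})}{\alpha K},
\]
where $f_{\min}$ is the optimal value of \eqref{eq:problem}. Suppose also that $(\bar x_k)$ has an accumulation point $x^*$ and that, for some $\mu\in(0,1]$,
\[
f(x)-f(x^*)\le\|\grad f(x)\|^2/(2\mu)
\]
for all $x\in\St(d,r)$ near $x^*$. Then $\|x_{i,k}-x^*\|^2=O((1-c\alpha\mu)^k)$ as $k\to\infty$ for every $i$, with a prefactor depending on the instance.
\end{theorem}

\begin{theorem}[Safe Step Size of DRFGT]\label{thm:safe}
Every step size
\begin{equation}\label{eq:safe}
\alpha\le c\,\gamma\Big(\frac{\log\log n}{\log n}\Big)^{3/2}
\end{equation}
is safe, and unmodified DRFGT then satisfies both conclusions of Theorem~\ref{thm:gated}.
\end{theorem}

\subsection{Divergence Above the Threshold}\label{sec:div}
In this subsection the graph is $D$-regular with $D\ge3$ and adjacency matrix $A$, and
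\[
W=\omega I+(1-\omega)A/D.
\]
Metropolis weights correspond to $\omega=1/(D+1)$. We allow $t\ge1$ gossip steps per iteration, which replaces $W$ by $W^t$ in \eqref{eq:alg}. Let $\mathcal Q$ be the set of functions $\langle b,x\rangle+\frac12x^\top Bx$ on $\R^4$ with $|b|\le3/4$ and $B$ symmetric of spectral norm at most $1/4$. They satisfy Assumption~\ref{as:f} for the sphere $\St(4,1)$.

\begin{theorem}[Divergence]\label{thm:div}
There are $\alpha_0,C>0$, depending only on $\lambda$, with the following property. Let $\alpha\le\alpha_0$ and $x_0\in\St(4,1)$. Suppose that some ball of radius
\[
R\ge C\,t\,\alpha^{-2/3}\log(1/\alpha)
\]
induces a tree. Then its agents can be given objectives in $\mathcal Q$ such that $\|\X_k\|_\infty\to\infty$ doubly exponentially, whatever objectives satisfying Assumption~\ref{as:f} the other agents hold.

The objectives in the ball differ from one common function by linear terms of norm $\alpha^4$, and $x_0$ is within $\alpha^4$ of the minimizer of that function on the sphere. Divergence persists under sufficiently small changes of their coefficients.
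\end{theorem}

Here is the heuristic behind the exponent. Most neighbors of a vertex in a tree lie farther from the root, so gossip transports radial patterns in one direction. A radial wave of small frequency $\phi$ is multiplied by a complex number $w=1-\ii\phi+O(\phi^2)$, although $W$ has real spectrum. For a field of slope $h>0$, the characteristic equation is
\[
(z-w)^2+\alpha h(z-1)=0,
\]
with roots $z\approx w\pm\sqrt{\ii\alpha h\phi}$. The growth $\sqrt{\alpha\phi}$ competes with the damping $\phi^2$. At $\phi\asymp\alpha^{1/3}$, the wave grows at rate $\alpha^{2/3}$ until it runs out of tree. The proof must also show that the nonlinearity does not stop this growth.

\begin{corollary}[Random Regular Graphs]\label{cor:random}
Fix $D\ge3$, let constants depend on $D$, and draw a uniform $D$-regular graph on $n$ vertices. Each of the following holds with probability tending to one.
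\begin{enumerate}
\item For $t=1$, we have $\alpha^*(W)\asymp(\log\log n/\log n)^{3/2}$. Every $\alpha\in[C\alpha^*(W),\alpha_0]$ leads to divergence on some instance.
\item For fixed $\alpha\le\alpha_0$, avoiding divergence on all instances requires $t=\Omega(\log n)$ gossip steps per iteration.
\item For fixed $\alpha\le\alpha_0$, $t$ and $x_0$, DRFGT diverges when the $f_i$ are drawn independently and uniformly from $\mathcal Q$.
\end{enumerate}
\end{corollary}
The order of $t$ in the second statement is the one used by DRGTA \cite{chen21}. The same instability occurs without constraints.

\begin{proposition}[Strongly Convex Objectives]\label{prop:convex}
Let $\alpha$ and the graph be as in Theorem~\ref{thm:div}, with absolute constants. There are $1$-strongly convex quartic polynomials $f_i$ on $\R^3$, with coefficients bounded by $1$, for which \eqref{eq:alg} with $\nabla f_i$ in place of $\Lambda_i$ diverges. The common starting point is within $\alpha^4$ of the minimizer of every $f_i$.
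\end{proposition}

\subsection{The Safe Step Size on Every Network}\label{sec:every}
We return to general $W$ and define
\[
\Xi(W)\triangleq\sum_{k\ge0}(k+1)\|W^k-W^{k+1}\|_\infty .
\]

\begin{theorem}[General Networks]\label{thm:every}
We have
\[
\frac{c}{\Xi(W)}\le\alpha^*(W)\le\frac{C(\log\log n)^4}{\Xi(W)},
\]
and DRFGT satisfies the conclusions of Theorem~\ref{thm:gated} for $\alpha\le c/\Xi(W)$. More generally, if $s\in(0,1]$ and $\alpha$ is safe for $W_s\triangleq I-s(I-W)$, then
\begin{equation}\label{eq:nec}
\alpha\le s\min\Big\{8(1-w_2),\ \frac{C(\log\log n)^4}{\Xi(W)}\Big\},
\end{equation}
where $w_2$ is the second largest eigenvalue of $W$ and $C$ depends only on $\omega$.
\end{theorem}
Since \eqref{eq:nec} does not involve $\lambda$, no tuning of the penalty avoids it. It concerns loss of safety, which is weaker than divergence.

\section{Examples}
\emph{Rings.} The experiments of \cite{sun} use rings, for which their analysis gives $\alpha=O(n^{-9/2})$. The classical estimates $\|W^k(I-W)\|_\infty\le C/k$ and $\|W^k\Pi\|_\infty\le Ce^{-ck/n^2}$ give $\Xi\le Cn^2$. Together with \eqref{eq:nec}, this shows that $\alpha^*\asymp n^{-2}\asymp\gamma$. On rings the gap predicts the safe step size correctly.

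\emph{Networks with cutoff.} Suppose that the total variation distance $\frac12\|W^k\Pi\|_\infty$ is at least $3/4$ at time $t_1$ and at most $1/4$ at time $t_2$. Since $\|W^k-W^{k+1}\|_\infty$ is nonincreasing, it is at least $1/(t_2-t_1)$ for $k\le t_1$. Hence
\[
\alpha^*(W)\le C(\log\log n)^4\,(t_2-t_1)/t_1^2 .
\]
Abrupt mixing therefore forces a small step size.

\emph{Small gaps.} For a random regular graph, Corollary~\ref{cor:random} and Theorem~\ref{thm:every} give $\Xi(W)\ge c(\log n/\log\log n)^{3/2}$. The gap of $W_s$ has order $s$. By \eqref{eq:nec}, the bound \eqref{eq:safe} is tight up to $O((\log\log n)^4)$ at every scale of $\gamma$.

\section{Conclusion}
At a fixed spectral gap, single-step consensus costs DRFGT a worst-case factor of order $(\log n/\log\log n)^{3/2}$ in its step size. The cause is a growing wave that mean-square analysis does not detect, and a scalar gate removes the cost. Our constants are not optimized. The divergence results are asymptotic and need very large networks, especially for random data. Two questions remain: the exact iterated-logarithm factor for a general network, and the threshold for divergence when the gap is small.

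\section*{Appendix}
A superscript $+$ denotes the value at the next iteration.

\subsection{Useful Lemmas and Inequalities}
We write $W=\omega I+(1-\omega)P$, where $P$ is symmetric and stochastic.

\begin{lemma}\label{lem:two}
Let $q\ge2$ and let $\varrho\in\mathbb C$ satisfy $|\varrho-(2\omega-1)|\le2\omega/\sqrt q$. In any complex Hilbert space,
\[
\|u+\varrho v\|^q+\|u-\varrho v\|^q\le\|u+v\|^q+\|u-v\|^q .
\]
\end{lemma}
\begin{proof}
Bonami's inequality \cite{bonami} states that $|a+b|^q+|a-b|^q\le2(a^2+(q-1)b^2)^{q/2}$ for real $a,b$. For given $\|u\|$ and $\|\varrho v\|$, convexity shows that our left side is largest when $\varrho v$ is a real multiple of $u$. For $|\varrho|\le q^{-1/2}$ it is thus at most $2(\|u\|^2+\|v\|^2)^{q/2}$. This is at most the right side, by the parallelogram law and Jensen's inequality. The set of valid $\varrho$ is convex and also contains $-1$, so it contains the stated disc.
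\end{proof}

The next lemma is a case of the stability theorem of \cite{thomee}.
\begin{lemma}\label{lem:comp}
For all $k\ge1$, $\|W^ke^{\omega k(I-W)/2}\|_\infty\le C$.
\end{lemma}
\begin{proof}
The matrix is $F(P)^k$, where
\[
F(z)=(\omega+(1-\omega)z)\,e^{\omega(1-\omega)(1-z)/2}.
\]
We have $F(1)=1$ and $|F(e^{\ii\theta})|\le e^{-\omega(1-\omega)(1-\cos\theta)/2}$. Write $F^k=\sum_ja_jz^j$ and $b_j=k+(j-kF'(1))^2$. Parseval's identity gives
\[
\sum_jb_ja_j^2\le C\int_{-\pi}^{\pi}(k+k^2\theta^2)e^{-ck\theta^2}d\theta\le C\sqrt k .
\]
Also $\sum_jb_j^{-1}\le C/\sqrt k$. By Cauchy--Schwarz, $\sum_j|a_j|\le C$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:merit}:}
Within distance $2$ of the manifold, $x$ is bounded in spectral norm, while $x^\top x-I_r$ and the gradients involved are bounded in Frobenius norm. Each of our maps is a sum of products of such factors, with at least one factor of the second kind. This proves the first claim.

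Let $F(x)=f(x-\frac12\nabla p(x))$, $g=\|\grad f(x')\|$ and $\delta=\|x^\top x-I_r\|\ge\|x-x'\|$. Put $G_1=(I-x'x'^\top)\nabla f(x')$ and $G_2=x'\operatorname{skew}(x'^\top\nabla f(x'))$. These are orthogonal, and
\[
\nabla F(x')=G_1+G_2,\qquad\Lambda(x')=\tfrac12G_1+G_2 .
\]
Hence $\|\nabla F(x')\|\le2g$ and $\langle\nabla F(x'),\Lambda(x')\rangle\ge g^2$. Lipschitz continuity gives $\langle\nabla F(x),\Lambda(x)\rangle\ge g^2/2-C\delta^2$. Moreover, $\langle\nabla p,\Lambda\rangle=\lambda\|\nabla p\|^2\ge\lambda\delta^2/4$.

For large $C_{\cL}$ we get $\langle\nabla\cL,\Lambda\rangle\ge(g^2+\delta^2)/2$. Both $\|\nabla\cL\|$ and $\|\Lambda\|$ are at most $C(g+\delta)$, so both have order $g+\delta$. Finally, $|\cL(x)-f(x')|\le C(g\delta+\delta^2)$. \qed

\subsection{Proofs in Section \ref{sec:lin}}
\noindent\textbf{Proof of Lemma \ref{lem:mix}:}
The first bound is Riesz--Thorin interpolation between $\|W^m\Pi\|_2\le e^{-\gamma m}$ and $\|W^m\Pi\|_\infty\le2$. For the second, let $T_\varrho=\frac{1+\varrho}2I+\frac{1-\varrho}2P$, so that $T_{2\omega-1}=W$ and
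\[
(T_\varrho\mathbf z)_i=\sum_jP_{ij}\Big(\frac{z_i+z_j}2+\varrho\,\frac{z_i-z_j}2\Big).
\]
Apply Jensen's inequality, sum over $i$, and pair $(i,j)$ with $(j,i)$. Lemma~\ref{lem:two} gives $\|T_\varrho\|_q\le1$ on its disc. Cauchy's estimate for the derivative of $T_\varrho^{m+1}$ at the center yields
\[
\tfrac{m+1}2\|(I-P)W^m\|_q\le\sqrt q/(2\omega),
\]
and $I-W=(1-\omega)(I-P)$. Splitting the power of $W$ in half and using both bounds gives $\|H_m\|_q\le C\sqrt q\,e^{-\gamma m/q}$. \qed

\medskip\noindent\textbf{Proof of Proposition \ref{prop:cons}:}
Let $\G'_k=(\tilde\Lambda_i(\bar x_k))_i$ and $\mathbf d_k=\G_k-\G_k'$, so that $\|\mathbf d_k\|_q\le C\|\E_k\|_q$. Since $\bar x_{k+1}=\bar x_k-\alpha\bar g_k$, we have $\|\G'_{k+1}-\G'_k\|_q\le C\alpha$. As $\sum_{j\le m}H_j=(m+1)W^m\Pi$, summation by parts gives
\begin{multline*}
\sum_{s<k}H_{k-1-s}\G_s'=kW^{k-1}\Pi\G_0'\\
+\sum_{s=1}^{k-1}(k-s)W^{k-1-s}\Pi(\G'_s-\G'_{s-1}).
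\end{multline*}
Its norm is at most $Cq/\gamma+C\alpha q^2/\gamma^2\le Cq/\gamma$. By \eqref{eq:conv},
\[
\|\E_k\|_q\le\frac{C\alpha q}\gamma+\frac{C\alpha q^{3/2}}{\gamma}\max_{s<k}\|\E_s\|_q .
\]
The last coefficient is at most $1/2$, and the first claim follows by induction.

Now let $\bar x_k\in\St^{\epsilon/2}$, that is, $p(\bar x_k)\le\epsilon^2/16$. Then $\bar x_{k+1}=\bar x_k-\alpha(\Lambda(\bar x_k)+\bar d_k)$, and the case $q=2$ gives $\|\bar d_k\|\le C\alpha/\gamma$. Since $\langle\nabla p,\Lambda\rangle\ge\lambda p$ on $\St^\epsilon$,
\[
p(\bar x_{k+1})\le(1-\alpha\lambda)p(\bar x_k)+C\alpha^2/\gamma\le\epsilon^2/16 .\tag*{\qed}
\]

\subsection{Proofs in Section \ref{sec:conv}}
\noindent\textbf{Proof of Theorem \ref{thm:gated}:}
By Proposition~\ref{prop:cons}, $\bar x_k\in\St^{\epsilon/2}$. Set $\mathbf v_k=\alpha(I-W)^\dagger(\Y_k-\mathbf d_k)$, where $\dagger$ is the pseudoinverse. Then
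\begin{align*}
\E^+&=W\E-(I-W)\mathbf v-\alpha\Pi\mathbf d,\\
\mathbf v^+&=W\mathbf v-\alpha\Pi\mathbf d+\alpha(I-W)^\dagger(\G'^{+}-\G').
\end{align*}
Let $E^2=\|\E\|_2^2+4\omega^{-2}\|\mathbf v\|_2^2$. For an eigenvalue $w\ne1$ of $W$, the linear part has norm at most $|w|+\omega(1-w)/2\le1-\gamma/2$, because $w\ge2\omega-1$. Write $\ell=\|\Lambda(\bar x)\|$. Using $\|\bar x^+-\bar x\|\le C\alpha(\ell+E)$ and $\alpha\le c\gamma$, we get $E^+\le(1-\gamma/4)E+C\alpha^2\ell/\gamma$. Young's inequality and Proposition~\ref{prop:merit} now give
\begin{align*}
(E^+)^2&\le(1-\gamma/4)E^2+C\alpha^4\gamma^{-3}\ell^2,\\
\cL(\bar x^+)&\le\cL(\bar x)-c\alpha\ell^2+C_1\alpha E^2 .
\end{align*}
For small $\alpha/\gamma$, the function $\Phi=\cL(\bar x)+4(C_1+1)\alpha\gamma^{-1}E^2$ therefore satisfies
\begin{equation}\label{eq:lyap}
\Phi^+\le\Phi-c\alpha(\ell^2+E^2).
\end{equation}
Since $\Phi_0\le f(x_0)+C$ and $\Phi_k\ge f_{\min}-C$, summation proves the first claim.

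It follows that $\ell_k,E_k\to0$. Thus $x^*$ is feasible and $\Delta_k=\Phi_k-f(x^*)$ decreases to zero. While $\bar x_k$ is near $x^*$, the P\L{} condition and Proposition~\ref{prop:merit} give $\Delta_k\le C(\ell_k^2+E_k^2)/\mu$, so $\Delta_{k+1}\le(1-c\alpha\mu)\Delta_k$. By \eqref{eq:lyap},
\[
\|\bar x_{k+1}-\bar x_k\|\le C\sqrt{\alpha\Delta_k},\qquad E_k^2\le C\Delta_k/\alpha.
\]
Start at a time when $\|\bar x_k-x^*\|$ and $\Delta_k$ are small. The remaining steps are bounded by a geometric series with a small sum, so $\bar x_k$ never leaves the neighborhood. The linear rate follows. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:safe}:}
Choose $q$ with $q^q=n^2$. Then $q\asymp\log n/\log\log n$ and $n^{1/q}=\sqrt q$. For the gated method, Proposition~\ref{prop:cons} gives $\bar x_k\in\St^{\epsilon/2}$ and
\[
\|\E_k\|_\infty\le n^{1/q}\|\E_k\|_q\le C\alpha q^{3/2}/\gamma\le\epsilon/10 .
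\]
Every agent stays in $\St^\epsilon$, so the two methods coincide. \qed

\subsection{Proofs in Section \ref{sec:div}}
\noindent\textbf{Proof of Theorem \ref{thm:div}:}
Define $\phi,\beta,T$ by
\[
\alpha=C_*\phi^3,\qquad\beta=\alpha^4,\qquad T=\phi^{-2}\log(1/\alpha),
\]
where the absolute constant $C_*$ is fixed in Step 2. The notation $o(\cdot)$ refers to $\alpha\to0$, uniformly in $k,t,D$. We reduce the network to one agent and follow its amplitude through three ranges. A small extra coordinate then forces the blow-up.

\smallskip\emph{Step 1: reduction to one agent.}
Write $x=(a,\zeta,\xi)\in\R\times\mathbb C\times\R$. Let $\nu=(1-\omega)(1-2/D)\ge1/6$ and $\theta=-\phi/(\nu t)$. Each agent at distance $j$ from the center of the ball receives
\[
f_i(x)=-a/2+\beta\re(e^{-\ii j\theta}\zeta)+\lambda\tau\xi^2,
\]
where $0\le\tau\le\tau_0\triangleq\min\{1/4,1/(8\lambda)\}$. The starting point is $((1-\xi_0^2)^{1/2},0,\xi_0)$. We choose $\tau$ and $\xi_0$ in Step 6, and a final rotation moves this point to the prescribed $x_0$.

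Away from the center and the boundary, $W^t$ multiplies the pattern $e^{\ii j\theta}$ by
\[
w=\Big(\omega+(1-\omega)\frac{(D-1)e^{\ii\theta}+e^{-\ii\theta}}D\Big)^t.
\]
Here $|w|\le1$, $w=1-\ii\phi+O(\phi^2)$ and $\kappa\triangleq1/w-1=\ii\phi+O(\phi^2)$, with absolute constants.

The \emph{reduced iteration} is \eqref{eq:alg} for one agent with the objective for $j=0$, and with mixing replaced by $\operatorname{diag}(1,w,1)$. The landing field is equivariant under rotations. By induction, at time $k$ every agent with
\begin{equation}\label{eq:cone}
tk\le j\le R-tk
\end{equation}
holds the reduced state, with the complex coordinates multiplied by $e^{\ii j\theta}$.

The reduced field is $hx+\frac12|x|^2(-\frac12,\beta,2\lambda\tau\xi)$, where
\[
h=\lambda(|x|^2-1-\tau\xi^2)+a/4-(\beta/2)\re\zeta .
\]
Let $y^\zeta$ be the complex coordinate of the tracker, and put $\eta=\alpha h$,
\begin{equation}\label{eq:g}
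g=\frac{\eta\zeta+\frac12\alpha\beta(|x|^2-1)}w,\qquad u=g-\frac{\alpha y^\zeta}w .
\end{equation}
Then $\zeta_0=0$, $u_0=-\alpha\beta/(2w)$, and
\begin{equation}\label{eq:red}
\begin{aligned}
\zeta^+&=w(\zeta+u-g),\qquad u^+=w(u+\kappa g),\\
a^+&=(1-\eta)a+\alpha|x|^2/4,\\
\xi^+&=(1-\eta-\alpha\lambda\tau|x|^2)\xi .
\end{aligned}
\end{equation}
For real $\delta$, let $m=\kappa+\delta$ and $Q=|u|^2+2\re(m\bar u\zeta)$, where a bar now denotes conjugation. Expanding \eqref{eq:red} gives
\begin{multline}\label{eq:energy}
|w|^{-2}Q^+-Q=2\re(m)|u|^2+2\re(\bar\kappa m\bar g\zeta)\\
+2\re\big((\bar\kappa m-\delta)\bar gu\big)+\big(|\kappa|^2-2\re(\bar\kappa m)\big)|g|^2 .
\end{multline}
In Steps 2, 3 and 5 we take $\xi_0=0$. Then $\xi\equiv0$ and the solution does not depend on $\tau$.

\smallskip\emph{Step 2: small amplitude.}
Let $k_1$ be the first time that $\alpha|\zeta|^2\ge\phi^{6/5}$. We show that $k_1=O(T)$. Consider times $k<k_1$ with $k\le1/\alpha$. We have
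\[
a^+=\big[1-\alpha\lambda(|x|^2-1)+\tfrac12\alpha\beta\re\zeta\big]a+\alpha|\zeta|^2/4 .
\]
Inductively, the bracket lies in $[0,1+C\alpha-\alpha\lambda|\zeta|^2]$ and $|a^+|\le(1+C\alpha)\max\{|a|,1/(4\lambda)\}$. Hence $|a|\le C$ and $\eta=o(\phi)$. The same recursion gives $|a^+-1|\le(1+C\alpha)|a-1|+C\alpha(|\zeta|^2+\beta^2)$, so
\begin{equation}\label{eq:a}
|a_k-1|\le C\alpha\sum_{s<k}|\zeta_s|^2+C\beta^2 .
\end{equation}

Take $\delta=\phi$ and $N=\phi|u|^2+\phi^2\alpha|\zeta|^2$. Then
\[
\phi^2|Q|\le\phi^2|u|^2+3\phi^3|u||\zeta|\le2C_*^{-1/2}N.
\]
Fix $C_*$ so that $\phi^2|Q|\le N$ and $(1-|w|^2)|Q|\le N/20$. We prove by induction that
\begin{equation}\label{eq:gain}
Q_{k+1}-Q_k\ge N_k/8 .
\end{equation}
If this holds before time $k$, then $Q_k\ge\alpha^2\beta^2/4+\frac18\sum_{s<k}N_s$. With \eqref{eq:a}, we obtain at time $k$
\begin{equation}\label{eq:aN}
|a-1|\le C(\phi^{-4}N+\beta^2),\qquad\beta^2\le\alpha^{-3}N .
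\end{equation}
Thus $\big||x|^2-1\big|\le\min\{C\alpha^{-3}N,\alpha^{-1}\}\le C\alpha^{-2}\sqrt N$, and $g=\eta\zeta/w+O(\alpha^3\sqrt N)$. Since $|u|+|\zeta|\le\sqrt N/\alpha$, this remainder contributes $o(N)$ to \eqref{eq:energy}. As $\bar\kappa m=(1-\ii)\phi^2+O(\phi^3)$ and $\eta=o(\phi)$, the right side of \eqref{eq:energy} is
\begin{equation}\label{eq:rhs}
2\phi|u|^2+2\phi^2\eta|\zeta|^2+o\big(N+\phi^2|\eta||\zeta|^2\big).
\end{equation}
If $h\ge1/8$, this is at least $(1/4-o(1))N$. If $h<1/8$, the formula for $h$ forces $|x|\le C$ and $|a-1|\ge c$. Then $N\ge c\phi^4$ by \eqref{eq:aN}, while $\phi^2(\alpha+|\eta|)|\zeta|^2=O(\phi^5)$. So \eqref{eq:rhs} equals $(2-o(1))N$. In both cases \eqref{eq:gain} follows.

Consequently $Q_k\ge(1+\phi^2/8)^k\alpha^{10}/4$. In the time range considered, \eqref{eq:red} gives $|u|\le\alpha^{-2}$ and hence $Q\le\alpha^{-5}$. Since $T=o(1/\alpha)$, we conclude that $k_1=O(T)$.

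\smallskip\emph{Step 3: intermediate amplitude.}
From now on we multiply $x,u,g$ by $\sqrt{\alpha\lambda}$ and keep their names. The first line of \eqref{eq:red} and identity \eqref{eq:energy} are unchanged, and
\begin{equation}\label{eq:scaled}
\begin{aligned}
\eta&=|x|^2-\tau\xi^2+O(\sqrt\alpha|x|+\alpha),\\
wg&=\eta\zeta+O(\beta(1+|x|^2)),\\
a^+&=(1-\eta)a+O(\sqrt\alpha|x|^2),\\
\xi^+&=(1-\eta-\tau|x|^2)\xi .
\end{aligned}
\end{equation}
Identify $u$ with $(0,u,0)$. On bounded sets with $\xi=0$,
\begin{equation}\label{eq:fast}
x^+=(1-|x|^2)x+u+o(1),\qquad u^+=u+o(1).
\end{equation}
Let $k_2$ be the first time that $|u|>1.1$. We show that $k_2=O(T)$, and may assume $k_2>k_1+1$.

For $k\le k_2$, either $|x|\le1.15$ or $|x-u|\le0.386$. Indeed, $|x|\le1.15$ gives $|x|\,\big|1-|x|^2\big|\le0.385$, so the second alternative holds at the next step. Otherwise $\varrho=|x|^2-1\in[0.32,1.21]$, and
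\[
|x^+|\le1.1|1-\varrho|+0.386\varrho+o(1)<1.15.
\]
It follows that, for $k<k_2$,
\begin{equation}\label{eq:Gamma}
\Gamma\triangleq|u|^2+|x|^2(2-|x|^2)|\zeta|^2\ge c(|u|^2+|x|^2|\zeta|^2).
\end{equation}
This is clear if $|x|^2\le1.9$. If $1.9<|x|^2\le2$, then $|u|\ge0.99$. If $|x|^2>2$, then $\Gamma\ge(\sqrt2-0.386)^2-0.21\cdot2.21^2>0.03$.

Now define $Q$ with $\delta=\phi^2$, so that $\bar\kappa m=\phi^2+O(\phi^3)$. We insert $|w|^{-2}=|1+\kappa|^2$ and $g=|x|^2\zeta+O((\phi|x|^2+\phi^2)|\zeta|+\beta)$ into \eqref{eq:energy}:
\begin{multline*}
\frac{Q^+-Q}{|w|^2\phi^2}=\Gamma+O\big(\phi(|u|^2+|x|^2|\zeta|^2)\big)\\
+O\big(\phi|u||\zeta|+\phi^2|\zeta|^2+\beta\big).
\end{multline*}
By \eqref{eq:Gamma} and Young's inequality,
\[
Q^+-Q\ge c\phi^2(|u|^2+|\zeta|^4)-C\phi^6.
\]
Also $Q_0\ge0$ and $Q\le C(|u|^2+|\zeta|^4+\phi^4)$. Therefore $S_k=\sum_{s<k}(|u_s|^2+|\zeta_s|^4)$ satisfies, for $k<k_2$,
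\begin{equation}\label{eq:S}
S_{k+1}-S_k\ge c\phi^2S_k-C\phi^4(1+\phi^2k).
\end{equation}

Step 2 supplies a starting value. At time $k_1$, $|\zeta|$ first reaches $z=\sqrt\lambda\,\phi^{3/5}$. Before that time $-C\alpha\le\eta\le1$, so $|w-\eta|\le1+C\alpha$ and $|\zeta^+|\le|\zeta|+|u|+C\alpha z$. Let $k_0<k_1$ be the last time with $|\zeta|\le z/2$. Since $\alpha k_1=o(1)$, we have $\sum_{k_0\le s<k_1}|u_s|\ge z/3$. Hence
\[
S_{k_1+1}\ge2\sum_{k_0\le s<k_1}|u_s||\zeta_{s+1}|^2\ge z^3/6\ge c\phi^{9/5}.
\]
For $k_1<k<\min\{k_2,\phi^{-2.1}\}$, the first term in \eqref{eq:S} thus dominates, and $S_{k+1}\ge(1+c\phi^2)S_k$. Since $S_k\le Ck$ in this range, $k_2=O(T)$.

\smallskip\emph{Step 4: a criterion for blow-up.}
Let $M_k=\max\{1,\|\X_k\|_\infty\}$ in the rescaled variables. Eliminating the tracker gives
\[
\X_{k+2}=2W^t\X_{k+1}-W^{2t}\X_k-\mathbf F(\X_{k+1})+\mathbf F(\X_k),
\]
where $F_i$ is the rescaled $\alpha\Lambda_i$. Assumption~\ref{as:f} gives $|F_i(x)|\le C\max\{1,|x|\}^3$. Orthogonality of the two terms of $\Lambda_i$ gives $|F_i(x)|\ge|x|^3-|x|$. Thus
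\[
M_{k+2}\ge M_{k+1}^3-3M_{k+1}-CM_k^3 .
\]
Call $k$ a \emph{jump} if $M_{k+1}\ge C_0M_k$, for a large constant $C_0$. A jump implies $M_{k+2}\ge M_{k+1}^2$, which is another jump. So one jump causes doubly exponential divergence.

The same holds for the reduced iteration, with $M=\max\{1,|x|\}$. If it jumps by time $K\ge5$, then $|x_{2K}|>C_0^{2K}$. For $R\ge4tK$, \eqref{eq:cone} provides an agent with this norm. The network has $M_0=1$, so it must have jumped too. The strict inequality depends only on the objectives in the ball and survives small changes of them. It therefore suffices to produce a reduced jump in time $O(T)$.

Put $U=u+\kappa\zeta$. By \eqref{eq:red},
\begin{equation}\label{eq:U}
U^+=U-w\kappa^2\zeta=U+\phi^2(1+O(\phi))\zeta .
\end{equation}
At a time without a jump, \eqref{eq:red} and \eqref{eq:scaled} imply that
\begin{equation}\label{eq:nojump}
|\eta\zeta-wU|+|\eta a|+\big|(\eta+\tau|x|^2)\xi\big|\le CM^2 .
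\end{equation}
Since $\frac34|x|^2-CM\le\eta\le CM^2$, this gives $M^3\asymp1+|U|$. These relations also hold when $\xi\ne0$.

\smallskip\emph{Step 5: large amplitude.}
Let $U_1$ be a large constant, and let $k_3\ge k_2$ be the first time that $|U|\ge U_1+1$. We show that $k_3=O(T)$, unless a jump occurs earlier and finishes the proof. Without a jump, $x$ is bounded in this range, and $|U_{k_2}|\ge1.099$. Let $s=\re(\bar U\zeta)/|U|$, so $|s|\le|x|$. While $|U|\ge1$, \eqref{eq:fast} and \eqref{eq:U} give
\begin{align*}
|U^+|&=|U|+\phi^2(s+o(1)),\\
s+s^+&=|U|+(2-|x|^2)s+o(1).
\end{align*}
We have $\max_{\rho\ge0}\rho(2-\rho^2)<1.089$. So whenever $|U|\ge1.099$, either $s\ge c$ or $s+s^+\ge0.005$. Thus $|U|$ gains $c\phi^2$ within one or two steps, and $k_3-k_2=O(\phi^{-2})$.

\smallskip\emph{Step 6: forcing a jump.}
The solution could still follow a repelling fixed point of \eqref{eq:fast}. We use $\xi$ to exclude this. For each $k<k_3$, the mean of $\log\big|1-\eta_k-\tau|x_k|^2\big|$ over $\tau\in[0,\tau_0]$ is at least $-C$. Indeed, this affine function of $\tau$ either stays above $1/2$ or has slope of size at least $1/4$. We can therefore fix $\tau$ with
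\[
\prod_{k<k_3}\big|1-\eta_k-\tau|x_k|^2\big|\ge e^{-CT}.
\]
Now restart with rescaled initial coordinate $\xi_0=e^{-C'T}$. The rescaled update is a polynomial map with bounded coefficients, and the old solution is bounded up to time $k_3$. For large $C'$, the two solutions, and the two products above, thus differ by at most $e^{CT}\xi_0$ up to that time. The new solution then has $|U_{k_3}|\ge U_1$ and $|\xi_{k_3}|\ge e^{-C''T}$.

Consider a time with $|U|\ge U_1$ and no jump. If $U_1$ is large, so is $M$, and \eqref{eq:nojump} yields
\[
\eta\ge M^2/2,\quad |a|+|\xi|\le C,\quad wU=\eta\zeta\,(1+O(1/M)).
\]
The increment in \eqref{eq:U} then makes an acute angle with $U$, so $|U^+|\ge U_1$. Also $|\xi^+|\ge2|\xi|$. Because $|\xi|\le C$, this can last only $O(T)$ steps after $k_3$. A jump therefore occurs in time $O(T)$. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor:random}:}
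With probability tending to one, all nontrivial eigenvalues of $A$ have modulus at most $2\sqrt{D-1}+o(1)$ \cite{friedman}. Hence $\gamma\ge c$. In the configuration model, the ball of radius $R$ around a given vertex contains a cycle with probability $O((D-1)^{2R}/n)$. That model is simple with probability bounded below \cite{wormald}. So, with probability tending to one, all but $o(n)$ balls of radius $\lfloor\frac15\log_{D-1}n\rfloor$ are trees. Theorems~\ref{thm:safe} and \ref{thm:div} give the first two claims.

In the third claim the required radius is fixed, so there are $\Omega(n)$ disjoint suitable balls. Each independently receives divergent data with a fixed positive probability. \qed

\medskip\noindent\textbf{Proof of Proposition \ref{prop:convex}:}
Let $x=(\zeta,\xi)$ and $x_0=(0,\xi_0)$. Give every agent at distance $j$ from the center the objective
\[
\tfrac14|x|^4+\tfrac12|x|^2+\tfrac\tau2|x|^2\xi^2+\tfrac\beta2\re(e^{-\ii j\theta}\zeta).
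\]
Its Hessian is at least $(1+(1-4\tau)|x|^2)I\succeq I$, so its minimizer has norm at most $\beta/2$. The reduced iteration is \eqref{eq:red} without the coordinate $a$, with $\lambda=1$, $h=1+|x|^2+\tau\xi^2$ and $g=\eta\zeta/w$.

In Step 2, $g$ has no remainder and $h\ge1$, so \eqref{eq:gain} follows directly from \eqref{eq:rhs}. Relations \eqref{eq:scaled} hold with $+\tau\xi^2$ in the first line, which preserves the bounds on $\eta$ in Step 4. The bounds on $F_i$ also hold, the lower one for $|x|\ge1$, which is all that a jump uses. Steps 3--6 are therefore unchanged. \qed

\subsection{Proofs in Section \ref{sec:every}}
\noindent\textbf{Proof of Theorem \ref{thm:every}:}
\emph{Sufficiency.} Since $W^m\Pi=\sum_{k\ge m}W^k(I-W)$,
\[
1/\gamma\le\sum_m\|W^m\Pi\|_\infty\le\Xi,\qquad\sum_m\|H_m\|_\infty\le2\Xi .
\]
For $\alpha\le c/\Xi$, the gated method has $\|\E_k\|_\infty\le C\alpha\Xi\le\epsilon/10$ by \eqref{eq:conv}. Proposition~\ref{prop:cons} with $q=2$ gives $\bar x_k\in\St^{\epsilon/2}$. So the gate is never used.

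\smallskip\emph{A linear consequence of safety.}
Let $\alpha$ be safe for $W_s$, and let $b\in[-1,1]^n$ have mean zero. Take $d=2r$, split $x$ into square blocks $(x^{(1)};x^{(2)})$, and start at $(I;0)$. Let $\psi$ be the Huber function whose gradient is the projection onto the Frobenius ball of radius $1/2$. The objectives
\[
f_i(x)=-\psi(x^{(2)})+\frac{b_i}{2\sqrt r}\operatorname{tr}x^{(2)}
\]
satisfy Assumption~\ref{as:f}. The iterates have the form $(a_iI;z_iI/\sqrt r)$. Let $g=b_i/2-\operatorname{clip}(z)$, with clipping to $[-1/2,1/2]$. In the coordinates $(a,z)$, the field is
\[
\Big(-\frac{azg}{2r},\ \frac{a^2g}2\Big)+\lambda\Big(a^2+\frac{z^2}r-1\Big)(a,z).
\]
As $r\to\infty$, each iterate converges to that of the system with $a\equiv1$ and scalar field $g/2$. Safety gives $|z_{i,k}-\bar z_k|\le\epsilon/10$ in the limit. By induction, $\bar z_k=0$ and the clipping is inactive.

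Put $\eta=\alpha/2$. Then $\mathbf z_k=-\frac\eta2G_kb$, where $G_0=0$, $G_1=I$ and
\[
G_{k+2}=(2W_s+\eta)G_{k+1}-(W_s^2+\eta)G_k .
\]
In the rest of the proof, $\|\cdot\|$ is the maximum-norm operator norm on complex vectors of mean zero. For a real operator it equals the norm on real vectors, so $\|G_k\|\le1/\eta$. For $|z|>1$,
\[
\sum_kG_kz^{-k-1}=\big[(z-W_s)^2-\eta(z-1)\big]^{-1}.
\]

\smallskip\emph{A resolvent bound.}
Let $B=s(I-W)/\eta$ and $z=1+\eta v^2$, with $\re v^2>0$. The last identity shows that $\mathcal R=[(v^2+B)^2-v^2]^{-1}$ exists and $\|\mathcal R\|\le1/\re v^2$. Since $\|e^{-\tau B}\|\le1$ for $\tau\ge0$, also $\|(v^2+B)^{-1}\|\le1/\re v^2$. For $\ell=v-v^2$,
\begin{equation}\label{eq:res}
(B-\ell)^{-1}=v\mathcal R+(v^2+B)^{-1}(I+v^2\mathcal R).
\end{equation}
Taking $v\in(0,1)$ shows that all eigenvalues of $B$ exceed $1/4$. This is the first bound in \eqref{eq:nec}.

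Next let $v=\rho+\ii y$, where $y\in\R$ and $\rho=\frac38+(\frac9{64}+y^2)^{1/2}$. Then $\re v^2=3\rho/4$, so \eqref{eq:res} has norm at most $C$. Moreover,
\[
\ell=\rho/4+\ii y(1-2\rho),\quad|\ell|\le C\rho^2,\quad|d\ell|\le C\rho\,dy.
\]
This curve meets the real axis only at $3/16$ and has the spectrum of $B$ on its right. As $\rho\asymp1+|y|$, Cauchy's formula gives, for $m\ge2$ and $\tau>0$,
\[
J_m\triangleq\|B^me^{-\tau B}\|\le(Cm^2/\tau^2)^{m+1}e^{-c\tau}.
\]

We interpolate as in the Landau--Kolmogorov inequality. The Taylor polynomial of degree $m-1$ of $\sigma\mapsto e^{-(\tau+\sigma)B}$ has norm at most $2$ on $[0,(m!/J_m)^{1/m}]$. Markov's inequality for polynomials then gives $\|Be^{-\tau B}\|\le4emJ_m^{1/m}$. With $m=2+\lceil\log_+(1/\tau)\rceil$,
\begin{equation}\label{eq:semi}
\tau\|Be^{-\tau B}\|\le C\tau^{-1}\log^3(e+1/\tau)\,e^{-c\tau}.
\end{equation}

\smallskip\emph{Summation.}
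For $k\ge1$, let $\tau_k=\omega\eta k/(2s)$. Lemma~\ref{lem:comp} gives
\[
(k+1)\|W^k(I-W)\|_\infty\le C\tau_k\|Be^{-\tau_kB}\|.
\]
By Lemma~\ref{lem:mix} with $q=\log n$, the left side is also at most $C\sqrt{\log n}$. The bound \eqref{eq:semi} decreases in $\tau$, so
\begin{align*}
\Xi&\le2+\frac{Cs}\eta\int_0^\infty\min\Big\{\sqrt{\log n},\frac{\log^3(e+1/\tau)}{\tau e^{c\tau}}\Big\}d\tau\\
&\le2+\frac{Cs}\eta(\log\log n)^4 .
\end{align*}
The first bound in \eqref{eq:nec} gives $s/\eta\ge1/8$, which absorbs the term $2$. This proves the second bound. \qed

\end{document}
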